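\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newcommand{\comp}{\,\Box_{\rightarrow_G}^{\min}\,}
\newcommand{\vol}{\operatorname{vol}}

\title{How often does a system of $\min-\rightarrow_G$ fuzzy relational equations admit a Chebyshev approximation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we measure how often the Chebyshev distance of a system of fuzzy relational equations $\Gamma\comp x=\beta$ is attained, where $\rightarrow_G$ is the Gödel implication and the system has $m$ equations and $n$ unknowns. Let $v(\Gamma)$ be the volume of the set of second members $\beta\in[0,1]^m$ that have a Chebyshev approximation. We characterize the matrices with $v(\Gamma)=1$, which form a null set. Our main result is that every matrix satisfies $v(\Gamma)\geq (2/3)^m/(30m)$, whatever $n$, while the matrix whose entries all equal $1/3$ has $v(\Gamma)=(2/3)^m$. The worst-case exponential rate is therefore exactly $2/3$. Finally, when the entries of $\Gamma$ and $\beta$ are independent and uniform on $[0,1]$, we prove that the probability that no Chebyshev approximation exists is $\frac{n}{n+1}\big(1-e^{-m/2^{n+1}}\big)+o(1)$ as $m\to\infty$, uniformly in $n$.
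\end{abstract}

\section{Introduction}

Consistency criteria for systems of fuzzy relational equations go back to Sanchez \cite{sanchez} for the $\max-\min$ composition. They are also available for the $\min-\rightarrow$ composition, where $\rightarrow$ is a residual implicator \cite{miyakoshi,perfilieva}. For an inconsistent system, Pedrycz \cite{pedrycz} proposed to move the second member slightly so as to restore consistency. A closest consistent second member for the $L_\infty$ norm is called a Chebyshev approximation. For $\max-T$ systems with a continuous t-norm $T$, one always exists, and its computation is studied in \cite{baajmaxmin,baajmaxT,cuninghame,lifang}.

The author of \cite{baajmin} computed the Chebyshev distance $\nabla$ of $\min-\rightarrow$ systems for three implications, and found that they behave differently. With the Goguen and Łukasiewicz implications, $\nabla$ is always attained. With the Gödel implication $\rightarrow_G$, he exhibited a system of two equations that has no Chebyshev approximation, and he showed how to test a given system for this defect. The later works \cite{baajsub,baajmatrix,baajmip}, on consistent subsystems, perturbations of the matrix and the $L_1$ and $L_2$ norms, treat continuous compositions, for which the defect does not occur. To our knowledge, its frequency has not been studied. The closest precedent lies in another field: de Silva and Lim \cite{desilva} proved that the real tensors without a best rank-two approximation can fill a set of positive volume (see also \cite{stegeman}).

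In this article, we ask whether the example of \cite{baajmin} is exceptional or typical. For a matrix $\Gamma$ of size $(m,n)$, let $v(\Gamma)$ be the volume of the set of $\beta\in[0,1]^m$ for which the system $\Gamma\comp x=\beta$ has a Chebyshev approximation. We obtain three answers.
\begin{itemize}
\item We have $v(\Gamma)=1$ if and only if every second member has a Chebyshev approximation, and this can be read from the entries of $\Gamma$ (Theorem \ref{th:all}). It fails as soon as the largest entry of some row is neither $0$ nor $1$.
\item For all $m,n\geq1$, we have (Theorem \ref{th:worst}):
\[
\frac1{30m}\Big(\frac23\Big)^m\;\leq\;\inf_{\Gamma\in[0,1]^{m\times n}}v(\Gamma)\;\leq\;\Big(\frac23\Big)^m .
\]
Thus $v(\Gamma)$ can be exponentially small, and a single unknown already gives the worst exponential rate. We do not determine the polynomial factor.
\item If the entries of $\Gamma$ and $\beta$ are independent and uniform on $[0,1]$, then the probability that no Chebyshev approximation exists is
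\[
\frac{n}{n+1}\Big(1-e^{-m/2^{n+1}}\Big)+o(1)
\]
as $m\to\infty$, uniformly in $n$ (Theorem \ref{th:random}). It tends to $n/(n+1)$ when $n$ is fixed, and it falls from nearly $1$ to nearly $0$ when $n$ crosses $\log_2m$.
\end{itemize}

After the background (Section \ref{sec:back}), we relate non-attainment to the variation of $\nabla$ along the direction $(1,\dots,1)$ (Section \ref{sec:general}). The three theorems are proved in (Section \ref{sec:all}), (Section \ref{sec:worst}) and (Section \ref{sec:random}). We end with some open questions.

\section{Background}\label{sec:back}

This section fixes the notations and states the results of \cite{baajmin} that we use.

\subsection{Notations}

Vectors are ordered componentwise, $\Vert\cdot\Vert$ is the $L_\infty$ norm, $\vol$ is the Lebesgue measure, and $u^+=\max(u,0)$. We put $\mathbf 1=(1,\dots,1)$. For a vector $\beta$ and a real number $t$, we abbreviate $\beta+t\mathbf1$ to $\beta+t$.

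The Gödel implication $a\rightarrow_G u$ equals $1$ if $a\leq u$, and $u$ otherwise. For $\Gamma=[\gamma_{ji}]\in[0,1]^{m\times n}$ and $x\in[0,1]^n$, we put:
\[
(\Gamma\comp x)_j=\min_{1\leq i\leq n}(\gamma_{ji}\rightarrow_G x_i),\qquad g_j=\max_{1\leq i\leq n}\gamma_{ji}.
\]
The letters $j,k,l$ index rows and the letter $i$ indexes columns.

\subsection{Chebyshev distance of a $\min-\rightarrow_G$ system}

The set of consistent second members and the Chebyshev distance of $\beta\in[0,1]^m$ are:
\[
\mathcal D=\{\Gamma\comp x\mid x\in[0,1]^n\},\qquad \nabla(\beta)=\inf_{d\in\mathcal D}\Vert\beta-d\Vert .
\]
As a distance to a set, $\nabla$ is $1$-Lipschitz. A Chebyshev approximation of $\beta$ is a vector $d\in\mathcal D$ with $\Vert\beta-d\Vert=\nabla(\beta)$.

We extend the application $G$ of \cite{baajmin} to vectors $\xi\in(-\infty,1]^m$ by taking positive parts:
\[
\epsilon_i(\xi)=\max_{1\leq l\leq m}\min(\gamma_{li},\xi_l^+),\qquad
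G(\xi)_j=\min_{1\leq i\leq n}\big(\gamma_{ji}\rightarrow_G\epsilon_i(\xi)\big).
\]
It is increasing and takes its values in $[0,1]^m$.

\begin{proposition}[{\cite[Lemma 1, Theorem 1, Corollary 3 and Lemma 7]{baajmin}}]\label{prop:known}
The set $E(\beta)=\{\delta\geq0\mid G(\beta-\delta)\leq\beta+\delta\}$ is a half-line whose infimum is $\nabla(\beta)$. The vector $\beta$ has a Chebyshev approximation if and only if $\nabla(\beta)\in E(\beta)$.
\end{proposition}

\section{General results on second members without a Chebyshev approximation}\label{sec:general}

In this section, the matrix $\Gamma$ is fixed. We define the volume $v(\Gamma)$ and establish three lemmas.

\begin{definition}
A vector $\beta\in[0,1]^m$ is \emph{approximable} if it has a Chebyshev approximation. We denote by $\mathcal P$ the set of approximable vectors, and we put $v(\Gamma)=\vol(\mathcal P)$.
\end{definition}

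Approximability is a semialgebraic condition on $(\Gamma,\beta)$, so it is measurable.

\subsection{The equation responsible for non-attainment}

\begin{notation}
Let $\beta\in[0,1]^m$ and $\delta\geq0$. Row $j$ \emph{holds} at $\delta$ if $G(\beta-\delta)_j\leq\beta_j+\delta$, and it \emph{fails} otherwise. Column $i$ \emph{serves} row $j$ at $\delta$ if
\[
\epsilon_i(\beta-\delta)<\gamma_{ji}\quad\text{and}\quad\epsilon_i(\beta-\delta)\leq\beta_j+\delta .
\]
We denote by $\phi_{ji}(\delta)$ the value taken by $\epsilon_i(\beta-\delta)$ when $\gamma_{ji}$ is replaced by $1$:
\[
\phi_{ji}(\delta)=\max\Big((\beta_j-\delta)^+,\ \max_{l\neq j}\min\big(\gamma_{li},(\beta_l-\delta)^+\big)\Big).
\]
\end{notation}

Row $j$ holds at $\delta$ if and only if $\beta_j+\delta\geq1$ or some column serves it. A column that serves a row at $\delta$ also serves it at every larger value.

The function $\phi_{ji}$ is nonincreasing and $1$-Lipschitz, and it does not depend on $\gamma_{ji}$. For $\delta\in[0,1]$, we have:
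\begin{equation}\label{eq:upper}
\epsilon_i(\beta-\delta)\leq\phi_{ji}(\delta)\leq1-\delta .
\end{equation}
If one of the numbers $\epsilon_i(\beta-\delta)$ and $\phi_{ji}(\delta)$ is smaller than $\gamma_{ji}$, then the two are equal. Hence:
\begin{equation}\label{eq:serve}
\text{column $i$ serves row $j$ at $\delta$}\iff\phi_{ji}(\delta)<\gamma_{ji}\ \text{ and }\ \phi_{ji}(\delta)\leq\beta_j+\delta .
\end{equation}
That non-attainment comes from a strict inequality was shown in \cite[Lemma 4 and Proposition 8]{baajmin}. We need this fact in the following form.

\begin{lemma}\label{lem:witness}
Let $\beta\notin\mathcal P$ and $\nabla=\nabla(\beta)$. There are a row $j$ that fails at $\nabla$, a column $i$ and a row $l$ such that:
\[
\gamma_{ji}=\phi_{ji}(\nabla)=\beta_l-\nabla\leq\beta_j+\nabla .
\]
\end{lemma}

\begin{proof}
By (Proposition \ref{prop:known}), some row $j$ fails at $\nabla$ and holds at every $\delta>\nabla$. In particular, $\beta_j+\nabla<1$. As there are finitely many columns, one column $i$ serves row $j$ at every $\delta>\nabla$. Passing to the limit in (\ref{eq:serve}), we get $\phi_{ji}(\nabla)\leq\min(\gamma_{ji},\beta_j+\nabla)$. This column does not serve row $j$ at $\nabla$, so $\phi_{ji}(\nabla)=\gamma_{ji}$.

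The function $\phi_{ji}$ is a maximum of terms of the form $\min(c,(\beta_l-\delta)^+)$. One of them equals $\gamma_{ji}$ at $\nabla$ and is smaller for every $\delta>\nabla$. It is thus not constant just to the right of $\nabla$, so its value at $\nabla$ is $\beta_l-\nabla$.
\end{proof}

\begin{example}\label{ex:source}
In \cite[Example 5]{baajmin}, we have $\Gamma=\begin{bmatrix}0.41&0.07\\0.29&0.31\end{bmatrix}$, $\beta=\begin{bmatrix}0.88\\0.46\end{bmatrix}$ and $\nabla=0.15$. The lemma holds with $j=i=l=2$, since $\gamma_{22}=0.46-0.15$.
\end{example}

\subsection{Variation of $\nabla$ along the diagonal direction}

\begin{notation}
Let $L>0$ and $b\in[0,1-L]^m$. We denote by $\ell(b)$ the length of the set $\{t\in[0,L]\mid b+t\in\mathcal P\}$, and we put:
\[
\psi(b)=L+\nabla(b)-\nabla(b+L).
\]
\end{notation}

The next lemma says that if a diagonal segment contains few approximable vectors, then $\nabla$ increases along it at almost the largest possible speed.

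\begin{lemma}\label{lem:slope}
We have $0\leq\psi(b)\leq2\ell(b)$.
\end{lemma}

\begin{proof}
The function $s(t)=t-\nabla(b+t)$ is nondecreasing and $2$-Lipschitz on $[0,L]$. Its image is an interval of length $\psi(b)$. If $b+t\notin\mathcal P$, then (Lemma \ref{lem:witness}) gives $s(t)=\gamma_{ji}-b_l$ for some $j,i,l$. Therefore, apart from finitely many points, this interval is the image under $s$ of a set of length $\ell(b)$.
\end{proof}

We also need three consequences of the particular form of the Gödel implication.

\begin{lemma}\label{lem:godel}
Let $j,k$ be rows, $\beta\in[0,1]^m$ and $\xi,\xi'\in(-\infty,1]^m$.
\begin{enumerate}
\item We have $\nabla(\beta)\geq\min(\beta_k-g_k,\,1-\beta_k)$.
\item If $M\geq0$, $\xi\leq M\mathbf1$ and $G(\xi)_j>M$, then $g_j\leq M$.
\item If $\xi'$ is obtained from $\xi$ by increasing the $k$-th component, and if $G(\xi)_j<\xi_k$, then $G(\xi')_j=G(\xi)_j$.
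\end{enumerate}
\end{lemma}

\begin{proof}
1. Every $d\in\mathcal D$ satisfies $d_k<g_k$ or $d_k=1$.

2. We have $\epsilon_i(\xi)\leq M$ for all $i$. An entry $\gamma_{ji}>M$ would give $G(\xi)_j\leq\epsilon_i(\xi)\leq M$.

3. Since $G(\xi)_j<1$, there is a column $i$ with $G(\xi)_j=\epsilon_i(\xi)<\gamma_{ji}$. From $\min(\gamma_{ki},\xi_k)\leq\epsilon_i(\xi)<\xi_k$, we get $\gamma_{ki}\leq\epsilon_i(\xi)$. Hence $\epsilon_i(\xi')=\epsilon_i(\xi)$, and $G(\xi')_j\leq G(\xi)_j$. The reverse inequality holds because $G$ is increasing.
\end{proof}

\section{Matrices for which every second member has a Chebyshev approximation}\label{sec:all}

In this section, we show that as soon as one second member is not approximable, a set of positive volume is not approximable. We also determine when this happens.

\begin{notation}
For a column $i$ and $t\in[0,1]$, we put $c^i(t)=(\gamma_{li}\rightarrow_G t)_{1\leq l\leq m}$.
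\end{notation}

We have $\Gamma\comp x=\min_ic^i(x_i)$. The set $\mathcal D$ contains all the vectors $c^i(t)$ and is stable under componentwise minimum. The map $c^i$ is right-continuous, and it is continuous except at the entries $a\in(0,1)$ of column $i$. At such a point, its left limit is the vector $z$ given by:
\begin{equation}\label{eq:z}
z_l=a\ \text{ if }\gamma_{li}\geq a,\qquad z_l=1\ \text{ if }\gamma_{li}<a .
\end{equation}

\begin{theorem}\label{th:all}
The following statements are equivalent:
\begin{enumerate}
\item the set $\mathcal D$ is closed,
\item every $\beta\in[0,1]^m$ is approximable,
\item $v(\Gamma)=1$,
\item for all $j,i$ such that $a=\gamma_{ji}$ lies in $(0,1)$, there is a column $i'$ such that $\gamma_{ji'}>a$, and $\gamma_{li'}\leq a$ for every row $l$ with $\gamma_{li}<a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications $1\Rightarrow2\Rightarrow3$ are clear.

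$3\Rightarrow4$: Suppose that the fourth statement fails for $a=\gamma_{ji}$, and let $z$ be given by (\ref{eq:z}). Choose $\eta>0$ such that $(a,a+4\eta]$ contains neither $1$ nor an entry of $\Gamma$. The vectors $\beta\in[0,1]^m$ with
\[
0<\beta_j-a<\eta\quad\text{and}\quad|\beta_l-z_l|<\beta_j-a\ \text{ for all }l\neq j
\]
form a set of positive volume. As $z$ lies in the closure of $\mathcal D$, they satisfy $\nabla(\beta)\leq\beta_j-a$.

Assume that one of them has a Chebyshev approximation $d=\Gamma\comp x$. Then $a\leq d_j<a+2\eta<1$, so $d_j=x_{i'}<\gamma_{ji'}$ for some column $i'$. In particular, $\gamma_{ji'}>a$. Since the fourth statement fails, there is a row $l$ with $\gamma_{li}<a<\gamma_{li'}$. The choice of $\eta$ gives $\gamma_{li'}>x_{i'}$, so $d_l\leq x_{i'}<a+2\eta$. But $z_l=1$ gives $d_l>1-2\eta$, which contradicts $a+4\eta<1$. Hence $v(\Gamma)<1$.

$4\Rightarrow1$: By compactness, a point of the closure of $\mathcal D$ is a minimum of $n$ vectors, each of which is a value or a left limit of some $c^i$. It thus suffices to prove that every vector (\ref{eq:z}) belongs to $\mathcal D$. Let $S=\{l\mid\gamma_{li}\geq a\}$. For each $k\in S$, there is a column $i_k$ such that
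\[
k\in\{l\mid\gamma_{li_k}>a\}\subseteq S .
\]
Indeed, we take $i_k=i$ if $\gamma_{ki}>a$, and we apply the fourth statement if $\gamma_{ki}=a$. Then $z=\min_{k\in S}c^{i_k}(a)\in\mathcal D$.
\end{proof}

Applying the fourth statement to the largest entry of a row, we obtain:

\begin{corollary}
If $0<g_j<1$ for some row $j$, then $v(\Gamma)<1$. In particular, $v(\Gamma)<1$ for almost every matrix, and for the matrix of (Example \ref{ex:source}).
\end{corollary}

The converse of the first assertion is false:

\begin{example}
The matrix $\begin{bmatrix}1&0\\0.5&1\end{bmatrix}$ satisfies the fourth statement. The matrix $\begin{bmatrix}1&0&0.25\\0.5&1&0\end{bmatrix}$ violates it at the entry $0.25$, although $g_1=g_2=1$.
\end{example}

\section{Smallest volume of the set of second members that have a Chebyshev approximation}\label{sec:worst}

In this section, we find the exponential rate of the smallest possible value of $v(\Gamma)$. The upper bound comes from constant matrices. The lower bound rests on a comparison between two parallel diagonal segments (Proposition \ref{prop:two}).

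\begin{proposition}\label{prop:const}
If all the entries of $\Gamma$ are equal to $\gamma\in(0,1/2]$, then $v(\Gamma)=\frac12(2\gamma)^m+\frac12(1-\gamma)^m$.
\end{proposition}

\begin{proof}
Here $\mathcal D=\{t\mathbf1\mid0\leq t<\gamma\}\cup\{\mathbf1\}$. Let $\mu$ be the midpoint and $\rho$ the half-length of the interval $[\min_l\beta_l,\max_l\beta_l]$. We have $\Vert\beta-t\mathbf1\Vert=\rho+|\mu-t|$. Hence $\beta$ is approximable if and only if $\mu<\gamma$ or $\mu\geq(1+\gamma)/2$. The first condition defines a subset of the cube $[0,2\gamma]^m$, and the second a subset of the cube $[\gamma,1]^m$. By central symmetry, each subset has half the volume of its cube.
\end{proof}

\begin{proposition}\label{prop:two}
Let $\Gamma$ be any matrix and let $k$ be a row with $g_k=\min_jg_j$. Suppose that
\[
\tfrac13<L\leq\tfrac12\quad\text{and}\quad2-4L\leq y<y'\leq1-L .
\]
Let $b\in[0,y]^m$ satisfy $b_k=y$, and let $b'$ be obtained from $b$ by replacing $b_k$ with $y'$. Then:
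\[
\psi(b)+\psi(b')\geq y'-y .
\]
\end{proposition}

The idea is the following. If $\psi(b)$ and $\psi(b')$ were both small, raising $b_k$ would have to increase $\nabla$. Yet the row that governs $\nabla$ would lie too low to be affected by $b_k$.

\begin{proof}
Assume the contrary. Choose $\sigma>\psi(b)$ and $\sigma'>\psi(b')$ with
\[
\sigma+\sigma'<y'-y\leq3L-1\leq L,
\]
and put $\tau=\nabla(b)-\sigma$ and $\tau'=\nabla(b')-\sigma'$. We have $0<\tau+L<\nabla(b+L)$. So, for the second member $b+L$, some row $j$ fails at $\tau+L$. The same argument gives a row $j'$ for $b'$. Explicitly:
\begin{equation}\label{eq:fail}
G(b-\tau)_j>b_j+\tau+2L,\qquad G(b'-\tau')_{j'}>b'_{j'}+\tau'+2L .
\end{equation}
As the components of $G$ are at most $1$, this implies:
\begin{equation}\label{eq:low}
\tau\leq b_j+\tau<1-2L,\qquad\tau'\leq b'_{j'}+\tau'<1-2L .
\end{equation}
We reach a contradiction in three steps.

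\begin{enumerate}
\item \emph{An upper bound for $\nabla(b)$.} The largest component of $b-\tau$ is $M=y-\tau$. It is positive, since $\tau<1-2L\leq y$. From $\tau\geq-\sigma>y-y'$, we get:
\[
2\tau+2L>2y-2y'+2L\geq y+(2-4L)-2(1-L)+2L=y .
\]
Thus $\tau+2L>M$, and (\ref{eq:fail}) gives $G(b-\tau)_j>M$. The second statement of (Lemma \ref{lem:godel}) yields $g_k\leq g_j\leq y-\tau$, that is:
\[
\nabla(b)\leq y-g_k+\sigma .
\]

\item \emph{A lower bound for $\nabla(b')$.} By (\ref{eq:low}), we have:
\[
\nabla(b')=\tau'+\sigma'<(1-2L)+(3L-1)=L\leq1-y'.
\]
The first statement of (Lemma \ref{lem:godel}) then forces $\nabla(b')\geq y'-g_k$. Together with the first step, this gives:
\[
\tau'\geq y'-g_k-\sigma'>y-g_k+\sigma\geq\nabla(b).
\]

\item \emph{Row $j'$ is not affected by $b_k$.} Since $\tau'>\nabla(b)$, we have $\tau'\in E(b)$. Using (\ref{eq:low}) and $y\geq2-4L$, we obtain:
\[
G(b-\tau')_{j'}\leq b_{j'}+\tau'\leq b'_{j'}+\tau'<1-2L<y-\tau'.
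\]
The last number is the $k$-th component of $b-\tau'$. By the third statement of (Lemma \ref{lem:godel}), we get $G(b'-\tau')_{j'}=G(b-\tau')_{j'}\leq b'_{j'}+\tau'$. This contradicts (\ref{eq:fail}).\qedhere
\end{enumerate}
\end{proof}

We now integrate this inequality over a box.

\begin{theorem}\label{th:worst}
Let $\Gamma\in[0,1]^{m\times n}$, and let $\kappa\geq1$ be the number of rows $k$ with $g_k=\min_jg_j$. Then:
\[
v(\Gamma)\geq\frac{\kappa}{30m}\Big(\frac23\Big)^m .
\]
Consequently, for all $m,n\geq1$:
\[
\frac1{30m}\Big(\frac23\Big)^m\leq\inf_{\Gamma\in[0,1]^{m\times n}}v(\Gamma)\leq\Big(\frac23\Big)^m .
\]
\end{theorem}

\begin{proof}
The upper bound is (Proposition \ref{prop:const}) with $\gamma=1/3$.

For the lower bound, let $\mathcal P_k$ be the set of $\beta\in\mathcal P$ with $\beta_k=\max_l\beta_l$. These sets overlap in null sets. It therefore suffices to prove that $\vol(\mathcal P_k)\geq(2/3)^m/(30m)$ whenever $g_k=\min_jg_j$. We put:
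\[
\eta=\frac1{6m},\qquad L=\frac13+\eta,\qquad y_0=2-4L=\frac23\Big(1-\frac1m\Big),\qquad I=[y_0,1-L].
\]
The interval $I$ has length $3\eta$. Let $B$ be the box defined by $b_k\in I$ and $b_l\in[0,y_0]$ for $l\neq k$. Its volume is $3\eta\,y_0^{m-1}$, with $0^0=1$.

For $b\in B$, let $b^*$ be obtained by reflecting $b_k$ about the midpoint of $I$. By (Proposition \ref{prop:two}) and (Lemma \ref{lem:slope}), we have:
\[
\ell(b)+\ell(b^*)\geq\tfrac12|b_k-b_k^*| .
\]
The mean of $|b_k-b^*_k|$ over $B$ is $3\eta/2$. Hence the mean of $\ell$ over $B$ is at least $3\eta/8$.

For $b\in B$, the $k$-th component of $b+t$ is its largest one. Moreover, for a given $\beta$, the numbers $t$ with $\beta-t\in B$ lie in an interval of length $3\eta$. Fubini's theorem gives:
\[
\frac{3\eta}8\cdot3\eta\,y_0^{m-1}\leq\int_B\ell(b)\,db=\int_{\mathcal P_k}\vol\{t\in[0,L]\mid\beta-t\in B\}\,d\beta\leq3\eta\vol(\mathcal P_k).
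\]
Since $(1-1/m)^{m-1}\geq1/e$ and $32e/3<30$, we conclude:
\[
\vol(\mathcal P_k)\geq\frac{y_0^{m-1}}{16m}\geq\frac3{32e\,m}\Big(\frac23\Big)^m\geq\frac1{30m}\Big(\frac23\Big)^m .\qedhere
\]
\end{proof}

Among the matrices whose rows all have the same maximum, we have $\kappa=m$, and the bound is sharp up to the factor $30$.

The application $G$ is extensive, increasing, idempotent and right-continuous on $[0,1]^m$ \cite{baajmin}. These properties alone do not imply the rate $2/3$:

\begin{example}
The map that fixes every point of $[0,1/2)^m$ and sends the other points of $[0,1]^m$ to $\mathbf1$ has the same four properties. A vector $\beta$ has a nearest fixed point if and only if $\max_l\beta_l<1/2$ or $\min_l\beta_l+\max_l\beta_l\geq3/2$. These vectors fill a volume of only $\frac32\,2^{-m}$.
\end{example}

\section{Probability that a random system has a Chebyshev approximation}\label{sec:random}

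In this section, the entries of $\Gamma$ and $\beta$ are independent and uniform on $[0,1]$. We denote by $p(m,n)$ the probability that $\beta$ is not approximable, so that $p(m,n)=1-\mathbb E\,v(\Gamma)$. We put
\[
\eta=m^{-9/10},
\]
we suppose that $m$ is large, and we treat the ranges $n\leq m^{1/10}$ and $n>m^{1/10}$ separately. The symbol $o(1)$ refers to $m\to\infty$ and is uniform in $n$ within the range considered. ``With high probability'' means with probability $1-o(1)$. We will twice use the inequality
\begin{equation}\label{eq:binom}
ru(1-u)^{r-1}\leq1\qquad(r\in\{1,2,\dots\},\ u\in[0,1]),
\end{equation}
whose left side is a binomial probability.

\subsection{Systems with few unknowns}

We suppose here that $n\leq m^{1/10}$. We show that a single row decides whether $\nabla$ is attained.

\begin{notation}
We put $w_j=\max(\beta_j,g_j)$. Let $W=w_{j^*}$ be the smallest of the numbers $w_j$, and let $W'$ be the second smallest. Let $W''$ be the second largest of the $n+1$ numbers $\beta_{j^*},\gamma_{j^*1},\dots,\gamma_{j^*n}$.
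\end{notation}

\begin{lemma}\label{lem:typical}
The following statements hold with high probability:
\begin{enumerate}
\item[(a)] $\min_l\beta_l\leq\eta$, and for every column $i$ there is a row $l$ with $\beta_l\geq1-\eta$ and $\gamma_{li}\geq2/3$,
\item[(b)] $W'>W+3\eta$, $\;W''<W-3\eta\;$ and $\;|W-1/2|>3\eta$,
\item[(c)] no pair $(j,i)$ satisfies both $\beta_j<2\eta$ and $|\gamma_{ji}-1/2|\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) fails with probability at most $(n+1)e^{-m\eta/3}$, and (c) with probability at most $4mn\eta^2$. Both bounds are $o(1)$.

For (b), note that the variables $w_j^{n+1}$ are independent and uniform on $[0,1]$. Hence $\Pr(W<m^{-3/5})\leq m^{-1/5}$, and $(W/W')^{n+1}$ is uniform. Given all the $w_j$, the $n$ non-maximal numbers of row $j^*$ are independent and uniform on $[0,W]$, so $(W''/W)^n$ is uniform too. If $W\geq m^{-3/5}$ and one of the first two inequalities of (b) fails, then $W/W'$ or $W''/W$ is at least $1-3m^{-3/10}$. This has probability at most $6(n+1)m^{-3/10}=o(1)$.

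Finally, the density of $W$ at $w$ is $m(n+1)w^n(1-w^{n+1})^{m-1}$, which is at most $(n+1)/w$ by (\ref{eq:binom}). So the third inequality fails with probability $O(n\eta)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:decide}
Under (a), (b) and (c), we have $\beta\notin\mathcal P$ if and only if $W<1/2$ and $W=g_{j^*}$.
\end{lemma}

\begin{proof}
We write $\nabla=\nabla(\beta)$. From (a), we get for every column $i$:
\begin{equation}\label{eq:lowereps}
\epsilon_i(\beta-\delta)\geq1-\delta-\eta\qquad(1/3\leq\delta\leq1).
\end{equation}
For $\delta\in[0,1]$, we also have:
\begin{equation}\label{eq:suff}
w_j>1-\delta\ \text{ and }\ \beta_j+2\delta\geq1\ \Longrightarrow\ \text{row $j$ holds at $\delta$}.
\end{equation}
Indeed, either $\beta_j+\delta>1$, or some $\gamma_{ji}$ exceeds $1-\delta$, and then column $i$ serves row $j$ by (\ref{eq:upper}). We distinguish two cases.

\emph{Case $W<1/2$.} Put $\delta_0=1-W-2\eta$. By (b), we have $\delta_0>1/2$, and (\ref{eq:suff}) shows that every row $j\neq j^*$ holds at $\delta_0$. Row $j^*$ fails at $\delta_0$, because $\beta_{j^*}+\delta_0<1$ and $\epsilon_i(\beta-\delta_0)\geq W+\eta>\gamma_{j^*i}$ for all $i$. Therefore $E(\beta)$ is the set of $\delta$ at which row $j^*$ holds, and $\nabla\geq\delta_0$.
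\begin{itemize}
\item Suppose that $W=\beta_{j^*}$. For $\delta_0\leq\delta<1-W$, inequality (\ref{eq:lowereps}) gives $\epsilon_i(\beta-\delta)>W-\eta>W''=g_{j^*}$, so row $j^*$ fails. It holds at $1-W$. Thus $\nabla=1-W\in E(\beta)$, and $\beta\in\mathcal P$.
\item Suppose that $W=g_{j^*}$. By (\ref{eq:suff}), we have $\nabla\leq1-W<1-\beta_{j^*}$. If row $j^*$ held at $\nabla$, some column $i$ would serve it. As $\nabla>1/2$, we would have $\epsilon_i(\beta-\nabla)\leq1-\nabla<\beta_{j^*}+\nabla$, so both inequalities in the definition of serving would be strict. They would persist slightly below $\nabla$, which is impossible. Thus $\beta\notin\mathcal P$.
\end{itemize}

\emph{Case $W>1/2$.} By (\ref{eq:suff}), we have $\nabla\leq1/2$. By (\ref{eq:lowereps}), a row with $\beta_j\leq\eta$ fails at every $\delta\in[1/3,1/2-\eta)$, so $\nabla\geq1/2-\eta$. Assume that $\beta\notin\mathcal P$, and take $j$ and $i$ from (Lemma \ref{lem:witness}). By (\ref{eq:upper}) and (\ref{eq:lowereps}), the entry $\gamma_{ji}=\phi_{ji}(\nabla)$ lies in $[1/2-\eta,1/2+\eta]$. Then (c) gives $\beta_j\geq2\eta$, hence $\beta_j+2\nabla\geq1$. Also, (b) gives $w_j>1-\nabla$. By (\ref{eq:suff}), row $j$ holds at $\nabla$, which is a contradiction.
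\end{proof}

The event $W=g_{j^*}$ has probability $n/(n+1)$ and is independent of $W$. The two lemmas therefore give:

\begin{proposition}\label{prop:few}
For $n\leq m^{1/10}$, we have $p(m,n)=\frac n{n+1}\big(1-(1-2^{-n-1})^m\big)+o(1)$.
\end{proposition}

\subsection{Systems with many unknowns}

We now suppose that $n>m^{1/10}$, with no upper bound on $n$. With high probability, $\beta$ has the following two properties:
\begin{itemize}
\item its components lie in $(0,1-m^{-2}]$,
\item every subinterval of $[0,1]$ of length $\eta$ contains between $m\eta/4$ and $2m\eta$ of its components.
\end{itemize}
The second property follows from Chernoff's bound, applied to a partition of $[0,1]$ into $\lceil3/\eta\rceil$ equal intervals. We fix such a vector $\beta$, and we number the rows so that $\beta_1=\min_l\beta_l\leq\eta$. Probabilities now refer to the $n$ independent columns of $\Gamma$.

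\begin{notation}
Let $N(u)$ be the number of rows $l$ with $\beta_l>u$, and let $K=(3/2)^{m\eta/4}$. For $\delta\in[0,1]$, let $\pi_j(\delta)$ be the probability that a given column serves row $j$ at $\delta$, and let
\[
q_j(\delta)=\Pr\big(\phi_{ji}(\delta)\leq\beta_j+\delta\big)=(\beta_j+\delta)^{N(\beta_j+2\delta)} .
\]
\end{notation}

The last equality holds because the event asks that $\gamma_{li}\leq\beta_j+\delta$ for every $l$ with $\beta_l>\beta_j+2\delta$. The function $q_j$ is nondecreasing and right-continuous. On this event, we have $\phi_{ji}(\delta)\leq\min(1-\delta,\beta_j+\delta)$. As $\gamma_{ji}$ is independent of $\phi_{ji}$, the equivalence (\ref{eq:serve}) yields:
\begin{equation}\label{eq:pi}
q_j(\delta)\geq\pi_j(\delta)\geq\max(\delta,1-\beta_j-\delta)\,q_j(\delta)\geq\frac{1-\beta_j}2\,q_j(\delta).
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\delta\in[0,1/2]$ and $\delta'\in[0,1]$ satisfy $\beta_j+\delta'\geq\beta_1+\delta$ and $\beta_j+2\delta'\geq\beta_1+2\delta+\eta$. Then either $q_j(\delta')\geq Kq_1(\delta)$, or we have both $q_j(\delta')=1$ and $\delta>1/2-\eta$.
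\end{lemma}

\begin{proof}
If $\beta_1+2\delta+\eta>1$, the second alternative holds. Otherwise, $N(\beta_j+2\delta')\leq N(\beta_1+2\delta)-m\eta/4$. Since $\beta_1+\delta\leq2/3$, we obtain $q_j(\delta')\geq(\beta_1+\delta)^{N(\beta_j+2\delta')}\geq Kq_1(\delta)$.
\end{proof}

\begin{proposition}\label{prop:many}
For $n>m^{1/10}$, we have $p(m,n)=o(1)$.
\end{proposition}

\begin{proof}
Let $\delta^*$ be the least $\delta\geq0$ with $q_1(\delta)\geq1/n$. As $q_1(1/2)=1$, we have $\delta^*\leq1/2$. Put $\delta^-=(\delta^*-\eta)^+$, $\delta^+=\delta^*+\eta$ and $J=[\delta^-,\delta^+]$. All the estimates below are uniform in the fixed vector $\beta$.

\begin{enumerate}
\item \emph{With high probability, $\nabla\geq\delta^-$.} We may suppose that $\delta^->0$. Apply (Lemma \ref{lem:growth}) with $j=1$, $\delta=\delta^-$ and $\delta'=\delta^*-\eta/2$. Since $q_1(\delta')<1/n$, we get $q_1(\delta^-)\leq1/(Kn)$. As $\beta_1+\delta^-<1$, row $1$ holds at $\delta^-$ with probability at most $n\pi_1(\delta^-)\leq1/K$.

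\item \emph{With high probability, every row holds at $\delta^+$, and every row with $\beta_j>4\eta$ holds at $\delta^-$.} Let $(j,\delta')$ be one of these at most $2m$ pairs. Then (Lemma \ref{lem:growth}) applies with $\delta=\delta^*$. In the first alternative, (\ref{eq:pi}) gives $n\pi_j(\delta')\geq K/(2m^2)$. In the second, we have $\delta'\geq1/3$, and (\ref{eq:pi}) gives $n\pi_j(\delta')\geq n/3$. For large $m$, both bounds are at least $m^{1/10}/3$. So the claim fails with probability at most $2m\exp(-m^{1/10}/3)$.

\item \emph{The remaining rows rarely cause non-attainment.} Let $\beta_j\leq4\eta$, so that $\pi_j\geq q_j/4$. Let $A_j$ be the event that, for some $\delta\in J$, no column serves row $j$ at $\delta$ and some column $i$ satisfies $\gamma_{ji}=\phi_{ji}(\delta)\leq\beta_j+\delta$.

Cut $J$ into intervals of equal length $h$. If such a $\delta$ lies in the interval $[s,t]$, then
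\[
\phi_{ji}(t)\leq\beta_j+t\quad\text{and}\quad0\leq\gamma_{ji}-\phi_{ji}(t)\leq h,
\]
and none of the other $n-1$ columns serves row $j$ at $s$. By independence and (\ref{eq:binom}), the probability that this happens for some $i$ is at most
\[
nh\,q_j(t)\big(1-q_j(s)/4\big)^{n-1}\leq4h+nh\big(q_j(t)-q_j(s)\big).
\]
Summing over the intervals gives $\Pr(A_j)\leq8\eta+nh$. Letting $h\to0$, we get $\Pr(A_j)\leq8\eta$.
\end{enumerate}

Suppose that the conclusions of the first two steps hold, so that $\nabla\in J$. If $\beta\notin\mathcal P$, the row $j$ given by (Lemma \ref{lem:witness}) must satisfy $\beta_j\leq4\eta$, and $A_j$ occurs. There are at most $8m\eta$ such rows. Hence $\Pr(\beta\notin\mathcal P)\leq64m\eta^2+o(1)=o(1)$.
\end{proof}

\subsection{A formula for every number of unknowns}

\begin{theorem}\label{th:random}
If the entries of $\Gamma$ and $\beta$ are independent and uniform on $[0,1]$, then:
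\[
\lim_{m\to\infty}\ \sup_{n\geq1}\ \Big|\,p(m,n)-\frac n{n+1}\Big(1-e^{-m/2^{n+1}}\Big)\Big|=0 .
\]
\end{theorem}

\begin{proof}
For $n\leq m^{1/10}$, we use (Proposition \ref{prop:few}) and the fact that $(1-u)^m-e^{-mu}$ tends to $0$ uniformly in $u\in[0,1]$. For $n>m^{1/10}$, we use (Proposition \ref{prop:many}) and the estimate $m/2^{n+1}=o(1)$.
\end{proof}

Since $v(\Gamma)\in[0,1]$ has mean $1-p(m,n)$, Markov's inequality gives:

\begin{corollary}
Let $\Gamma$ have independent uniform entries, and let $m\to\infty$.
\begin{enumerate}
\item If $n$ is fixed, then $\mathbb E\,v(\Gamma)\to1/(n+1)$.
\item If $n\to\infty$ and $n-\log_2m\to-\infty$, then $v(\Gamma)\to0$ in probability.
\item If $n-\log_2m\to+\infty$, then $v(\Gamma)\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{example}
As $n\to\infty$, we have $p(n,n)\to0$, $\;p(2^n,n)\to1-e^{-1/2}\;$ and $\;p(3^n,n)\to1$.
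\end{example}

\section{Conclusion}

We have shown that the non-attainment found in \cite{baajmin} affects a set of second members of positive volume for almost every matrix. In the worst case, the approximable second members fill a volume $(2/3+o(1))^m$. For uniformly random systems with many equations, non-attainment is the typical behaviour when the number of unknowns is large but well below $\log_2m$, and it becomes rare well above this threshold. A method that fits a $\min-\rightarrow_G$ model with few unknowns to many observations should therefore not assume that a best fit exists. It can use $G(\beta-\delta)$ with $\delta$ slightly larger than $\nabla$ instead.

Several questions remain open. The two bounds of (Theorem \ref{th:worst}) differ by a factor $30m$, and we do not know whether a constant matrix minimizes $v(\Gamma)$ for every $m$. It would also be natural to find the worst-case rate for the residual implicators of other non-Archimedean continuous t-norms, where (Lemma \ref{lem:godel}) is no longer available, and for the $L_1$ and $L_2$ norms.

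\begin{thebibliography}{99}

\bibitem{baajmaxmin} I. Baaj. Max-min learning of approximate weight matrices from fuzzy data. arXiv:2301.06141, 2023.

\bibitem{baajmaxT} I. Baaj. Chebyshev distances associated to the second members of systems of max-product/Lukasiewicz fuzzy relational equations. arXiv:2302.08554, 2023.

\bibitem{baajmin} I. Baaj. Handling the inconsistency of systems of $\min\rightarrow$ fuzzy relational equations. arXiv:2308.12385, 2023.

\bibitem{baajsub} I. Baaj. Maximal consistent subsystems of max-T fuzzy relational equations. arXiv:2311.03059, 2023.

\bibitem{baajmatrix} I. Baaj. Approximate matrices of systems of max-min fuzzy relational equations. arXiv:2504.16042, 2025.

\bibitem{baajmip} I. Baaj. Computing approximate solutions of inconsistent max-min fuzzy relational equations by mixed-integer programming. arXiv:2612.31401, 2026.

\bibitem{cuninghame} R. A. Cuninghame-Green and K. Cechlárová. Residuation in fuzzy algebra and some applications. \emph{Fuzzy Sets and Systems}, 71:227--239, 1995.

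\bibitem{desilva} V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM Journal on Matrix Analysis and Applications}, 30:1084--1127, 2008.

\bibitem{lifang} P. Li and S.-C. Fang. Chebyshev approximation of inconsistent fuzzy relational equations with max-$T$ composition. In \emph{Fuzzy Optimization}, pages 109--124. Springer, 2010.

\bibitem{miyakoshi} M. Miyakoshi and M. Shimbo. Solutions of composite fuzzy relational equations with triangular norms. \emph{Fuzzy Sets and Systems}, 16:53--63, 1985.

\bibitem{pedrycz} W. Pedrycz. Inverse problem in fuzzy relational equations. \emph{Fuzzy Sets and Systems}, 36:277--291, 1990.

\bibitem{perfilieva} I. Perfilieva and L. Nosková. System of fuzzy relation equations with inf-$\rightarrow$ composition: complete set of solutions. \emph{Fuzzy Sets and Systems}, 159:2256--2271, 2008.

\bibitem{sanchez} E. Sanchez. Resolution of composite fuzzy relation equations. \emph{Information and Control}, 30:38--48, 1976.

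\bibitem{stegeman} A. Stegeman. On the (non)existence of best low-rank approximations of generic $I\times J\times2$ arrays. arXiv:1309.5727, 2013.

\end{thebibliography}
\end{document}
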